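# CENTRAL LIMIT THEOREM FOR TRIMMED SUMS IN MIXED LEBESGUE SPACES: HOW MANY TERMS TO DELETE, AND WHERE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider normed sums of independent copies of a centered random field $\xi$ such that $(\mathbf E|\xi|^r)^{1/r}$, $r\ge 2$, belongs to a mixed Lebesgue space with finite exponents $p_1,\dots,p_l$. We delete $k_0$ summands at each point, $k_1$ more on each fibre in the first variable, and so on, choosing them so that the envelope of the remaining summands has the least norm. The Central Limit Theorem (CLT) then holds for all such fields provided that
$$p_j\le r\,(1+k_0+\dots+k_{j-1}),\qquad j=1,\dots,l.$$
When the factor spaces are infinite-dimensional, this condition is also necessary, whatever rule selects the deleted terms. Under the same condition we obtain a moment estimate of the highest possible order.

## 1. Notations. Statement of problem.

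**1.** Let $(X_j,\mu_j)$, $j=1,\dots,l$, be spaces with non-zero, sigma-finite, separable measures, and let $X=X_1\times\dots\times X_l$. Fix $\vec p=(p_1,\dots,p_l)$ with $1\le p_j<\infty$, and put $\overline p=\max_j p_j$. The norm $|f|_{\vec p}$ of the mixed space $L_{\vec p}$ is obtained by taking the $L_{p_1}$ norm in $x_1$, then the $L_{p_2}$ norm in $x_2$, and so on [2]. For a random variable we write $\|\gamma\|_q=(\mathbf E|\gamma|^q)^{1/q}$. Also $[n]=\{1,\dots,n\}$, and a maximum over the empty set is zero.

A *field* is a jointly measurable real function $\xi(x,\omega)$ on $X\times\Omega_0$, where $\Omega_0$ is a probability space. Its independent copies are $\xi_i(x)=\xi(x,\omega_i)$, defined on $\Omega_0^{\mathbb N}$. It is *centered* if $\mathbf E\xi(x)=0$ almost everywhere. Put
$$
S_n\xi=n^{-1/2}\sum_{i=1}^n\xi_i,\qquad \Delta_r(\xi)=\big|\,(\mathbf E|\xi|^r)^{1/r}\big|_{\vec p}.
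$$

**2.** Ostrovsky and Sirota [13, Theorem 3.1] obtain the CLT in $L_{\vec p}$, $\overline p\ge2$, under the condition $\Delta_{\overline p}(\xi)<\infty$. The limiting Gaussian law already exists when $\Delta_2(\xi)<\infty$, which is the classical pregaussian condition [17].

For $\overline p\le 2$ the space has cotype 2, and every centered pregaussian vector satisfies the CLT [9, Theorem 10.7]. In $L_p$ with $p>2$ one needs in addition $t^2\,\mathbf P(|\xi|_p>t)\to0$, by the theorem of Pisier and Zinn [14]. Iterated spaces such as $\ell_p(B)$ were studied in [4], [7], [8]. All these results concern the full sum.

On the real line it is classical that removing the $k$ largest terms replaces the tail of one term, roughly, by its $(k+1)$-st power; see e.g. [12]. In Banach spaces, Kuelbs and Ledoux [6] remove whole vectors of large norm. The statistical literature trims each coordinate or each linear functional separately [11]. The closest results known to us are the Gaussian approximations for maxima of trimmed means due to Resende [15] and to Kock and Preinerstorfer [5]. They assume more than two moments, deal with finite-dimensional or Vapnik–Chervonenkis families, and remove a number of terms that grows with $n$.

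**3.** We ask whether the missing $\overline p-r$ moments can be replaced by the deletion of a *bounded* number of terms, and if so, how many. A mixed norm offers several things to delete: a single value, a fibre in $x_1$, a fibre in $(x_1,x_2)$, and finally a whole summand.

**Definition 1.1.** *Let $\vec k=(k_0,\dots,k_l)$ be non-negative integers. A deletion of type $\vec k$ is a family of measurable set-valued maps*
$$J_j(x_{j+1},\dots,x_l)\subset[n],\qquad \#J_j\le k_j,\qquad j=0,\dots,l.$$
*In particular $J_0$ may depend on the whole point $x$, while $J_l$ is constant. Writing $J(x)$ for the union of these sets, we define the trimmed sum*
$$
T_n^J\xi(x)=n^{-1/2}\sum_{i\in[n]\setminus J(x)}\xi_i(x).
$$

Random deletions are assumed jointly measurable. Throughout,
$$s_j=1+k_0+\dots+k_j,\qquad K=k_0+\dots+k_l .$$

**4.** For measurable functions $f=(f_1,\dots,f_n)$ put
$$
W^J(f)=\Big|\max_{i\notin J(x)}|f_i(x)|\Big|_{\vec p},\qquad M(f)=\min_J W^J(f),
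$$
the minimum being over deletions of type $\vec k$.

This minimum can be computed recursively. Start with the monotone set function $F(A)=\max_{i\in A}|f_i(x)|$, $A\subset[n]$. Consider two operations, both of which preserve monotonicity:
$$
\mathcal DF(A)=\min_{v\in[n]}F(A\setminus\{v\}),\qquad \mathcal I_jF(A)=|F(A)|_{p_j,X_j}.
$$
Since $\mathcal D^kF(A)=\min_{\#D\le k}F(A\setminus D)$, we have
$$
M(f)=\big(\mathcal D^{k_l}\mathcal I_l\cdots\mathcal D^{k_1}\mathcal I_1\mathcal D^{k_0}F\big)([n]). \tag{1.1}
$$
Indeed, every $W^J(f)$ is at least the right side. Equality holds if $J_l,J_{l-1},\dots,J_0$ are chosen in turn as minimizers, with ties broken by a fixed order. This choice is measurable.

For the sample $f=(\xi_1,\dots,\xi_n)$ we write $W_n^J(\xi)$ and $M_n(\xi)$.

**Definition 1.2.** *A sequence of random deletions, one for each $n$, is minimal for $\xi$ if $W_n^J(\xi)=M_n(\xi)$. It is nearly minimal if $W_n^J(\xi)\le\kappa M_n(\xi)+\beta$ with non-random constants $\kappa,\beta$ independent of $n$.*

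The minimal rule uses only the sample. If $k_0$ is the only non-zero entry of $\vec k$, then removing the $k_0$ values of largest modulus at each point is minimal.

**5.** We use three standard facts. In the first two, $|\cdot|_{\vec q}$ is a mixed norm with exponents in $[1,\infty]$ and a fixed order of variables.

*Permutation inequality.* If all entries of $\vec q$ are at least $p_j$, then
$$
\big|\,|g|_{p_j,X_j}\big|_{\vec q}\le\big|\,|g|_{\vec q}\big|_{p_j,X_j}. \tag{1.2}
$$
This is Minkowski's integral inequality in $L_{\vec q/p_j}$, applied to $|g|^{p_j}$. By iteration, as in [13],
$$
\big\|\,|g|_{\vec p}\big\|_q\le\big|\,\|g\|_q\big|_{\vec p},\qquad q\ge\overline p. \tag{1.3}
$$

*Logarithmic convexity.* Let $w$ be a probability vector and let $1/\vec q=\sum_v w_v/\vec q^{\,v}$ coordinatewise. Hölder's inequality, applied in each variable in turn, gives
$$
|g|_{\vec q}\le\prod_v|g|_{\vec q^{\,v}}^{\,w_v}. \tag{1.4}
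$$

*Rosenthal's inequality* [16]. For independent centered real variables and $q\ge2$,
$$\mathbf E\Big|\sum\gamma_i\Big|^q\le C(q)\Big[\Big(\sum\mathbf E\gamma_i^2\Big)^{q/2}+\sum\mathbf E|\gamma_i|^q\Big].$$

## 2. Ordinary Lebesgue–Riesz spaces.

In the next two theorems $l=1$, $2\le r<\infty$, and $T_{n,k}\xi$ is the normed sum from which the $k$ values of largest modulus are removed at each point.

**Theorem 2.1.** *If $p\le r(k+1)$, then for every centered field with $\Delta_r(\xi)<\infty$ the sums $T_{n,k}\xi$ converge in law in $L_p$ to the centered Gaussian vector with the covariance of $\xi$.*

**Theorem 2.2.** *Under the same assumptions, for all $n$,*
$$
\big\|\,|T_{n,k}\xi|_p\big\|_{r(k+1)}\le C(r,k)\big(\Delta_2(\xi)+n^{1/r-1/2}\Delta_r(\xi)\big).
$$

For example, in $L_4$ one deleted value per point yields the CLT for every centered field with $\Delta_2(\xi)<\infty$. Theorem 3.3 will show that this fails in every infinite-dimensional $L_p$ with $p>4$.

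**Proofs.**

**1. Auxiliary fact: real variables.** Let $\gamma_1,\dots,\gamma_n$ be independent. Let $\gamma_h^*$ be the $h$-th largest of the $|\gamma_i|$, or zero if $h>n$. Since $(\gamma_h^*)^{rh}\le\sum_{\#I=h}\prod_{i\in I}|\gamma_i|^r$, we have the familiar bound
$$
\|\gamma^*_h\|_{rh}\le\Big(\sum_i\mathbf E|\gamma_i|^r\Big)^{1/r}. \tag{2.1}
$$

**Lemma 2.1.** *Suppose also that the $\gamma_i$ are centered and $v^2=\sum\mathbf E\gamma_i^2<\infty$. Let $h\ge2$ be an integer. There is a variable $R\ge0$ with $\|R\|_h\le C(h,K)\,v$ such that, simultaneously for all $D\subset[n]$ with $\#D\le K$,*
$$
\Big|\sum_{i\notin D}\gamma_i\Big|\le R+h\max_{i\notin D}|\gamma_i|.
$$

**Proof.** Assume $v>0$. Put $\gamma_i'=\gamma_i1_{\{|\gamma_i|\le v\}}$, $N=\#\{i:|\gamma_i|>v\}$ and
$$R=\Big|\sum_{i=1}^n\gamma_i'\Big|+Kv+N\gamma_h^*.$$
The first two terms bound $|\sum_{i\notin D}\gamma_i'|$. Among the differences $\gamma_i-\gamma_i'$, at most $N$ are non-zero and fewer than $h$ exceed $\gamma_h^*$ in modulus. This proves the displayed inequality.

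Centering gives $|\sum\mathbf E\gamma_i'|\le\sum\mathbf E\gamma_i^2/v=v$. Hence $\|\sum\gamma_i'\|_h\le C(h)v$ by Rosenthal's inequality. Next, $N$ is a sum of independent indicators with $\mathbf EN\le1$, so $\mathbf Ee^N\le e^{e-1}$. By (2.1),
$$\|N\gamma_h^*\|_h\le\|N\|_{2h}\|\gamma_h^*\|_{2h}\le C(h)v.\qquad\square$$

**2. Auxiliary fact: from envelopes to sums.** The next lemma is stated for arbitrary $\vec p$ and $\vec k$, since we need it again in Section 3.

**Lemma 2.2.** *Let $r\ge2$ and $q\ge\max(\overline p,2)$. Suppose that for all fields $\eta$ and all $n$*
$$
\|M_n(\eta)\|_q\le C_0\,n^{1/r}\Delta_r(\eta). \tag{2.2}
$$
*Let $\xi$ be centered with $\Delta_r(\xi)<\infty$.*

*(a) For minimal deletions, $\big\|\,|T_n^J\xi|_{\vec p}\big\|_q\le C(q,K,C_0)\big(\Delta_2(\xi)+n^{1/r-1/2}\Delta_r(\xi)\big)$.*

*(b) For nearly minimal deletions, $T_n^J\xi$ belongs to $L_{\vec p}$ almost surely and converges in law to the centered Gaussian vector with the covariance of $\xi$.*

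**Proof.** Put $h=\lceil q\rceil$. Apply Lemma 2.1 at almost every point $x$, and apply (1.3) to the resulting field $R$. For every centered $\eta$ with $\Delta_2(\eta)<\infty$ and *every* random deletion we get
$$
\big\|\,|T_n^J\eta|_{\vec p}\big\|_q\le C\Delta_2(\eta)+hn^{-1/2}\|W_n^J(\eta)\|_q. \tag{2.3}
$$
Together with (2.2), this proves (a).

Call $\zeta$ *elementary* if it is a finite sum $\sum_\nu\gamma_\nu(\omega)f_\nu(x)$, where the $\gamma_\nu$ are bounded and centered and $f_\nu\in L_{\vec p}$. The norm $\Delta_r$ is a mixed norm with finite exponents, so indicators of rectangles with sides of finite measure span a dense subspace. Centering an approximation of $\xi$ at most doubles its error. Thus for every $\varepsilon>0$ there is an elementary $\zeta$ such that $\eta=\xi-\zeta$ satisfies $\Delta_r(\eta)\le\varepsilon$.

Choose a non-random $f\in L_{\vec p}$ with $|\zeta|\le f$. If $J$ is nearly minimal for $\xi$, then
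$$
W_n^J(\eta)\le W_n^J(\xi)+|f|_{\vec p}\le\kappa M_n(\eta)+(\kappa+1)|f|_{\vec p}+\beta .
$$
Moreover $|T_n^J\xi-S_n\zeta|\le|T_n^J\eta|+Kn^{-1/2}f$ pointwise. By (2.2) and (2.3), $T_n^J\xi\in L_{\vec p}$ almost surely, and
$$
\limsup_n\big\|\,|T_n^J\xi-S_n\zeta|_{\vec p}\big\|_q\le C'\varepsilon, \tag{2.4}
$$
where $C'$ does not depend on $\varepsilon$.

Let $\Gamma$ be an isonormal Gaussian process on $L_2(\Omega_0)$, and put $G_\zeta=\sum_\nu\Gamma(\gamma_\nu)f_\nu$. By the finite-dimensional CLT, $S_n\zeta$ converges in law to $G_\zeta$. By (1.3),
$$\big\|\,|G_\zeta-G_{\zeta'}|_{\vec p}\big\|_q\le C(q)\Delta_2(\zeta-\zeta').$$
Therefore, as $\varepsilon\to0$, the vectors $G_\zeta$ converge in $q$-th mean to some $L_{\vec p}$-valued vector $G$. For $g$ in the dual space $L_{\vec p\,'}$, passing to the limit gives $\int Gg=\Gamma(\int\xi g)$. So $G$ is centered Gaussian with the covariance of $\xi$.

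For a bounded Lipschitz function $\Phi$ on $L_{\vec p}$, (2.4) now gives $\limsup_n|\mathbf E\Phi(T_n^J\xi)-\mathbf E\Phi(G)|=O(\varepsilon)$. This proves (b). $\square$

**3. Proof of Theorems 2.1 and 2.2.** Take $\vec k=(k,0)$ and $q=r(k+1)$. Then $M_n(\eta)=|\eta^*_{k+1}|_p$. Inequalities (1.3) and (2.1) give (2.2) with $C_0=1$, and Lemma 2.2 applies. $\square$

## 3. Mixed Lebesgue–Riesz spaces. Main results.

Now $l$ and $\vec k$ are arbitrary. Our condition is
$$
p_j\le r\,s_{j-1}=r\,(1+k_0+\dots+k_{j-1}),\qquad j=1,\dots,l. \tag{3.0}
$$

**Theorem 3.1.** *Let $2\le r<\infty$ and let (3.0) hold. Let $\xi$ be a centered field with $\Delta_r(\xi)<\infty$. For nearly minimal deletions of type $\vec k$, the sums $T_n^J\xi$ converge in law in $L_{\vec p}$ to the centered Gaussian vector with the covariance of $\xi$.*

**Theorem 3.2.** *Under the same assumptions, for minimal deletions and all $n$,*
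$$
\big\|\,|T_n^J\xi|_{\vec p}\big\|_{r(K+1)}\le C(r,K)\big(\Delta_2(\xi)+n^{1/r-1/2}\Delta_r(\xi)\big). \tag{3.1}
$$

**Theorem 3.3.** *Let $2\le r<\infty$. Suppose that, for some $j$, we have $p_j>rs_{j-1}$ and $L_{p_j}(X_j)$ is infinite-dimensional. Let $t_n=o(n)$ be a given non-negative sequence. There is a symmetric field $\xi$, with all paths in $L_{\vec p}$ and $\Delta_r(\xi)\le1$, such that almost surely*
$$\inf_J|T_n^J\xi|_{\vec p}\to\infty .$$
*The infimum is over all deletions of all types $(k_0,\dots,k_{j-1},k_j',\dots,k_l')$ with $k_j'+\dots+k_l'\le t_n$.*

Thus, when all factors are infinite-dimensional, (3.0) is necessary and sufficient for the trimmed CLT to hold throughout the class of centered fields with $\Delta_r(\xi)<\infty$. For $\vec k=0$ the condition reads $r\ge\overline p$, as in [13].

**Example.** Let $r=2$. For $\vec p=(4,6)$ it is enough to delete one value at each point and one $x_1$-fibre for each $x_2$. For $\vec p=(6,4)$, with infinite-dimensional factors, two values at each point are required. The second of these cannot be replaced by any prescribed number $o(n)$ of fibres.

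Theorems 3.1 and 3.2 rest on the following inequality.

**Theorem 3.4.** *Let $1\le r<\infty$ and let (3.0) hold. For any fields $\eta_i(x,\omega_i)$, $i\in[n]$, on a product probability space, not necessarily identically distributed,*
$$
\|M(\eta_1,\dots,\eta_n)\|_{r(K+1)}\le C(K)\,\Big|\Big(\sum_{i=1}^n\mathbf E|\eta_i|^r\Big)^{1/r}\Big|_{\vec p}. \tag{3.2}
$$

**Proofs.**

**0.** One cannot simply iterate (2.1), because after the first pointwise deletion the surviving fibres are dependent. We first prove (3.2) with a constant depending on the number of fields, by putting mixed norms on the probability space itself. We then remove this dependence by a random colouring.

The first step extends the Hölder argument behind the inequalities of Loomis–Whitney [10] and Finner [3]. The second borrows the idea of colour coding from [1].

**1. Auxiliary fact: a bounded number of fields.**

**Lemma 3.1.** *Let (3.0) hold. Let $\zeta_b(x,\omega_b)\ge0$, $b\in[m]$, be fields on a product $\Omega_1\times\dots\times\Omega_m$ of probability spaces, with $\|\zeta_b(x)\|_r\le a(x)$ for all $b$. Then*
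$$\|M(\zeta_1,\dots,\zeta_m)\|_{r(K+1)}\le m^{m^K}|a|_{\vec p}.$$

**Proof.** For a probability vector $\theta$ on $[m]$, let $\|\cdot\|_{(\theta)}$ be the mixed norm in $\omega_1,\dots,\omega_m$ with exponents $r/\theta_1,\dots,r/\theta_m$, where $r/0=\infty$.

We follow the recursion (1.1). At a given stage, let $F$ be the current set function and $y$ the spatial variables not yet integrated. Let $a(y)$ be the result of applying to $a$ the integrations already performed. Let $s-1$ be the number of operations $\mathcal D$ already performed.

We claim that for each $A\subset[m]$ there are at most $m^{m^{s-1}}$ non-negative measurable functions $g_\alpha(y,\omega)$, and non-random probability vectors $\theta^\alpha$ independent of $y$, such that
$$
F(A)\le\sum_\alpha g_\alpha,\qquad\|g_\alpha(y,\cdot)\|_{(\theta^\alpha)}\le a(y),\qquad \operatorname{supp}\theta^\alpha\subset A,\qquad\max_b\theta^\alpha_b\le\frac1s. \tag{3.3}
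$$
An empty list is allowed, in which case $F(A)=0$.

*Start.* Here $s=1$. Take the functions $\zeta_b$, $b\in A$, each with the unit mass at $b$.

*The operation $\mathcal I_j$.* Here $s=s_{j-1}$, so all the exponents $r/\theta^\alpha_b$ are at least $rs_{j-1}\ge p_j$. Replace $g_\alpha$ by $|g_\alpha|_{p_j,X_j}$ and keep $\theta^\alpha$. The triangle inequality and (1.2) preserve (3.3).

*The operation $\mathcal D$.* For each $v\in[m]$ take the list $(g_{v,\alpha})_\alpha$ belonging to $A\setminus\{v\}$. If one of these lists is empty, then $\mathcal DF(A)=0$. Otherwise
$$
\mathcal DF(A)\le\min_v\sum_\alpha g_{v,\alpha}\le\sum_{\alpha_1,\dots,\alpha_m}\ \min_v g_{v,\alpha_v},
$$
and the last sum has at most $m^{m^s}$ terms.

Fix one term $g=\min_vg_{v,\alpha_v}$, and let $\theta^v$ be the vector attached to $g_{v,\alpha_v}$. Then $\|g\|_{(\theta^v)}\le a(y)$ for every $v$. The matrix with rows $\theta^1,\dots,\theta^m$ is stochastic, so it has a stationary probability vector
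$$w=\sum_vw_v\theta^v .$$
This vector is supported in $A$, and (1.4) gives $\|g\|_{(w)}\le a(y)$. The matrix has zero diagonal and entries at most $1/s$. Hence
$$
w_b=\sum_{v\ne b}w_v\theta^v_b\le\frac{1-w_b}{s},\qquad\text{that is,}\qquad w_b\le\frac1{s+1}.
$$
This proves (3.3) with $s+1$ in place of $s$.

At the end of the recursion $s=K+1$. Since the $\Omega_b$ are probability spaces, $\|g_\alpha\|_{r(K+1)}\le\|g_\alpha\|_{(\theta^\alpha)}\le|a|_{\vec p}$. Summing over $\alpha$ for $A=[m]$ completes the proof. $\square$

**2. Auxiliary fact: colouring.** Define $d_0=1$ and $d_{t+1}=d_t(d_t+1)$. For measurable $f_1,\dots,f_n\ge0$ and a colouring $\pi:[n]\to[m]$, put
$$f_b^\pi=\max\{f_i:\ \pi(i)=b\},\qquad b\in[m].$$

**Lemma 3.2.** *Let $m=d_K^2$, and let $\pi$ be uniformly distributed over all colourings. Then*
$$M(f_1,\dots,f_n)\le2d_K\,\mathbf E_\pi M(f_1^\pi,\dots,f_m^\pi).$$

**Proof.** By monotone convergence in (1.1), we may assume that the $f_i$ are bounded and supported in a rectangle with sides of finite measure. All quantities below are then finite.

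Run the recursion (1.1) in parallel for $f$ and for every $f^\pi$. Denote the current set functions by $F(A)$, $A\subset[n]$, and $F^\pi(B)$, $B\subset[m]$. Write $I\hookrightarrow B$ if $\pi$ maps $I$ injectively into $B$.

Suppose that $t$ operations $\mathcal D$ have been performed, and put $d=d_t$. We claim that for each $A$ there are non-negative weights $\lambda_A(I)$, indexed by the sets $I\subset A$ with $\#I\le d$, such that
$$
\sum_I\lambda_A(I)=F(A),\qquad\sum_{I\hookrightarrow B}\lambda_A(I)\le d\,F^\pi(B)\quad\text{for all }\pi\text{ and }B. \tag{3.4}
$$
The weights are measurable functions of the remaining spatial variables and do not depend on $\pi$ or $B$. Wherever the current value at $A$ is zero we take zero weights, so only positive values need attention.

*Start.* Put all the weight $F(A)$ on $\{i\}$, where $i$ is the first index at which $\max_{i\in A}f_i$ is attained. If $\pi(i)\in B$, then $f_i\le F^\pi(B)$, as required.

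*The operation $\mathcal I_j$.* Put $\psi=(F(A)/\mathcal I_jF(A))^{p_j-1}$, with $\psi=1$ if $p_j=1$. This function has norm one in $L_{p_j'}(X_j)$, and $\int F(A)\psi\,d\mu_j=\mathcal I_jF(A)$. By Hölder's inequality, the new weights $\int\lambda_A(I)\psi\,d\mu_j$ satisfy (3.4).

*The operation $\mathcal D$.* Fix the spatial variables and suppose $\mathcal DF(A)>0$. Then $F(A)$ and all $F(A\setminus\{u\})$ are at least $\mathcal DF(A)$. Choose independent random sets: $I_0$ with law $\lambda_A/F(A)$, and for each $u\in A$ a set $I_u$ with law $\lambda_{A\setminus\{u\}}/F(A\setminus\{u\})$. Put
$$I=I_0\cup\bigcup_{u\in I_0}I_u .$$
Then $\#I\le d(d+1)$. Take as new weights the law of $I$ multiplied by $\mathcal DF(A)$.

Given $\pi$ and $B$, choose $b$ such that $B'=B\setminus\{b\}$ satisfies $F^\pi(B')=\mathcal DF^\pi(B)$. Suppose $I\hookrightarrow B$. There are two cases.

- No element of $I_0$ has colour $b$. Then $I_0\hookrightarrow B'$.
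- Some $u\in I_0$ has colour $b$. Since $u\notin I_u$ and $\pi$ is injective on $I$, we have $I_u\hookrightarrow B'$.

By independence, (3.4) and $\mathbf E\#I_0\le d$,
$$
\begin{aligned}
\mathbf P(I\hookrightarrow B)&\le\mathbf P(I_0\hookrightarrow B')+\sum_{u\in A}\mathbf P(u\in I_0)\,\mathbf P(I_u\hookrightarrow B')\\
&\le(1+d)\,d\,\frac{\mathcal DF^\pi(B)}{\mathcal DF(A)}.
\end{aligned}
$$
This is (3.4) with $d_{t+1}$ in place of $d_t$.

At the end take $A=[n]$, $B=[m]$ and $d=d_K$. A set with at most $d$ elements is coloured injectively with probability at least $1-\binom d2/m\ge1/2$. Averaging the inequality in (3.4) over $\pi$ proves the lemma. $\square$

**3. Proof of Theorem 3.4.** Put $a=(\sum_i\mathbf E|\eta_i|^r)^{1/r}$ and $m=d_K^2$. For a fixed colouring, the fields $\zeta_b^\pi=\max_{\pi(i)=b}|\eta_i|$ depend on disjoint groups of the variables $\omega_i$, and $\|\zeta_b^\pi(x)\|_r\le a(x)$. Apply Lemma 3.2 for each $\omega$, then the triangle inequality, then Lemma 3.1:
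$$
\|M(\eta_1,\dots,\eta_n)\|_{r(K+1)}\le2d_K\,\mathbf E_\pi\|M(\zeta_1^\pi,\dots,\zeta_m^\pi)\|_{r(K+1)}\le2d_K\,m^{m^K}|a|_{\vec p}.\qquad\square
$$

**4. Proof of Theorems 3.1 and 3.2.** Put $q=r(K+1)$. By (3.0), $q\ge\overline p$. For identically distributed fields, (3.2) is exactly (2.2). Both theorems follow from Lemma 2.2. $\square$

**5. Proof of Theorem 3.3.** Write $s=s_{j-1}$ and $p=p_j$, so that $s/p<1/r$. Let $V,\epsilon,U$ be independent, where $\mathbf P(V=\nu)=2^{-\nu}$ for $\nu\ge1$, $\epsilon$ is a symmetric sign, and $U$ is uniform on $(0,1]$. Denote independent copies by $V_i,\epsilon_i,U_i$.

By the strong law of large numbers we can choose $n_1<n_2<\dots$ so that, with probability at least $1-2^{-\nu}$,
$$
\#\{i\le n:\ V_i=\nu,\ \epsilon_i=1\}\ge t_n+s\qquad\text{for all }n\ge n_\nu. \tag{3.5}
$$
Put $H_\nu=\nu\sqrt{n_{\nu+1}}$. Since $s/p<1/r$, there are integers $N_\nu\ge s$ with
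$$
n_{\nu+1}^2/N_\nu\le2^{-\nu},\qquad H_\nu\,(s/N_\nu)^{1/r}N_\nu^{s/p}\le2^{-\nu}. \tag{3.6}
$$
The *label* $U^\nu=\lceil N_\nu U\rceil$ is uniform on $[N_\nu]$.

Choose non-negative, disjointly supported unit vectors $e_{\nu,\Lambda}\in L_p(X_j)$, indexed by $\nu\ge1$ and the $s$-element sets $\Lambda\subset[N_\nu]$. For $i\ne j$ choose non-negative unit vectors $\varphi_i\in L_{p_i}(X_i)$, and put $\varphi=\prod_{i\ne j}\varphi_i(x_i)$. Define
$$
\xi(x)=\epsilon\,H_V\,\varphi\sum_{\Lambda\ni U^V}e_{V,\Lambda}(x_j).
$$
This field is symmetric, and each of its paths is a finite sum of elements of $L_{\vec p}$. We have $\mathbf P(U^\nu\in\Lambda)=s/N_\nu$, and for each $\nu$ there are at most $N_\nu^s$ sets $\Lambda$. So (3.6) gives $\Delta_r(\xi)\le\sum_\nu2^{-\nu}=1$.

By the Borel–Cantelli lemma, almost surely for all large $\nu$, both (3.5) holds and the labels $U_i^\nu$, $i\le n_{\nu+1}$, are distinct. Take such a $\nu$, any $n$ with $n_\nu\le n<n_{\nu+1}$, and any deletion allowed in the theorem.

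Fix $x_{j+1},\dots,x_l$. The set $J_j\cup\dots\cup J_l$ is then fixed and has at most $t_n$ elements. By (3.5), there are $s$ indices outside it with $V_i=\nu$ and $\epsilon_i=1$. Let $\Lambda$ be the set of their labels.

For $x_j$ in the support of $e_{\nu,\Lambda}$, each of these $s$ summands equals $H_\nu\varphi\,e_{\nu,\Lambda}$, and all other summands vanish. The sets $J_0,\dots,J_{j-1}$ remove at most $s-1$ of them. Therefore, for all $x_1,\dots,x_j$,
$$|T_n^J\xi(x)|\ge n^{-1/2}H_\nu\,\varphi\,e_{\nu,\Lambda}(x_j).$$
The norm of the right side in $x_1,\dots,x_j$ does not depend on $\Lambda$. Taking the remaining norms, we obtain $|T_n^J\xi|_{\vec p}\ge n^{-1/2}H_\nu\ge\nu$. $\square$

## 4. Concluding remarks.

**A. The order of the moment in (3.1) is exact.** Let $\xi=\gamma f$ with $|f|_{\vec p}=1$. Let $\gamma$ take each of the values $\pm\delta^{-1/r}$ with probability $\delta/2$, and be zero otherwise. Then $\Delta_r(\xi)=1$. Take $n=K+1$, so that at least one term survives at each point. With probability $(\delta/2)^n$ all the $\gamma_i$ are positive. Hence for every deletion rule
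$$\big\|\,|T_n^J\xi|_{\vec p}\big\|_q\ge n^{-1/2}\delta^{-1/r}(\delta/2)^{n/q}.$$
If $q>r(K+1)$, this is unbounded as $\delta\to0$.

**B. Estimation of an unknown mean.** Suppose that we observe $Y_i=f+\xi_i$, where $f\in L_{\vec p}$ is unknown, and that $\xi$, $r$, $\vec k$ satisfy the assumptions of Theorem 3.1. Choose $J$ minimal for the $Y_i$. For $n>K$, let $\widehat f_n(x)$ be the average of the $Y_i(x)$ over $i\notin J(x)$.

Then $W_n^J(\xi)\le M_n(\xi)+2|f|_{\vec p}$, so $J$ is nearly minimal for $\xi$. Also
$$\sqrt n\,(\widehat f_n-f)=\frac n{n-\#J(x)}\,T_n^J\xi ,$$
and the factor tends to one uniformly. Thus $\widehat f_n$ is asymptotically normal in $L_{\vec p}$, with the covariance of $\xi$. In particular, deleting $\lceil\overline p/2\rceil-1$ values at each point is enough whenever $\Delta_2(\xi)<\infty$.

**C. Scope.** Condition (3.0) is exact for the whole class $\Delta_r(\xi)<\infty$; an individual field may need fewer deletions. The constant in (3.2) is independent of $n$, $l$, $\vec p$ and $r$, but our bound for it grows very quickly with $K$. We have not determined its true growth.
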